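# Tight Oracle Bounds for Constructing Optimal Binary AIFV-2 Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary AIFV-2 codes can compress better than Huffman codes by switching between two code trees and accepting a two-bit decoding delay. Optimal ones are built by repeatedly calling a subroutine that, given a penalty $x$, returns the best pair of trees for that penalty.

Golin and Harb showed that $O(b)$ calls suffice when the $n$ source probabilities have $b$ bits each. They used binary search or the ellipsoid method in place of the original iterative algorithm of Yamamoto, Tsuchihashi and Honda, whose convergence rate was unknown.

This paper determines how far the number of calls can be reduced. We first show that every algorithm that sees the source only through the subroutine needs $\Omega(\min\{n,b\})$ calls in the worst case, even with randomization and unlimited computation. We then show that the original iterative algorithm always stops after $O(\min\{n,b\})$ steps. It is therefore optimal in this model up to a constant factor. With the known dynamic program as its subroutine, it is strongly polynomial and uses $O(n^3\min\{n,b\})$ arithmetic operations.

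## 1 INTRODUCTION

A Huffman code encodes every source symbol with the same tree. The *Almost Instantaneous Fixed-to-Variable* (AIFV) codes of [1, 2] let the codeword just written choose the tree for the next symbol. In the binary case with two trees, called AIFV-2, this lowers the worst-case redundancy from $1$ to $1/2$ [3].

The construction of optimal AIFV-2 codes in [2] is iterative. It keeps a penalty $x$ for using the second tree, finds the two trees that are best under that penalty, and computes a new penalty from them. Finding the trees is the expensive part. It was first done by integer programming, then by an $O(n^5)$ time dynamic program (DP) [4], and later by an $O(n^3)$ time one [6]. The iteration was known to stop, but not how soon.

Golin and Harb [5] recast the problem as intersecting two lower envelopes of lines, with the DP acting as an oracle for supporting lines. This gave a binary search algorithm and an ellipsoid algorithm. Each makes $O(b)$ oracle calls, where $b$ is the number of bits per probability. They asked whether the dependence on $b$ can be removed. Their methods were extended to more than two trees in [7, 8]. For the original iteration, [8] still gives only an exponential bound.

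The main result of this paper is that the worst-case number of oracle calls is $\Theta(\min\{n,b\})$. It has two parts.

The first is a lower bound (Theorem 4). There are sources with $b=\Theta(n)$ on which any algorithm that learns about the source only from the oracle needs $\Omega(n)$ calls to succeed with constant probability. Hence, for $b=O(n)$, the algorithms of [5] make an optimal number of calls up to a constant factor. This bounds oracle calls, and it does not apply to algorithms that read the probabilities directly.

The second is a matching upper bound, attained by the unmodified iteration of [2]. From any positive starting point, and however ties are broken, it stops after $O(\min\{n,b\})$ steps (Theorem 14). This gives a strongly polynomial algorithm using $O(n^4)$ arithmetic operations.

The iteration is Newton's method applied to the difference of two concave functions. For a *single* concave function arising from a fractional 0–1 program in $N$ variables, Radzik [9] proved that Newton's method is strongly polynomial, and [10] improved the bound to $O(N^2\log N)$ steps. Dadush, Koh, Natura and Végh [11] obtained $O(N\log N)$ for an accelerated variant. These results do not directly apply here, since our iterates may jump across the solution, and a linear bound needs the structure of code trees. Megiddo's parametric search [12] is another general route to strong polynomiality, but it simulates the inside of the DP and so lies outside the oracle model.

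We borrow several ideas. The upper bound adapts Radzik's basic inequality, the use of Bregman divergence as a potential in [11], and a counting lemma of Goemans (see [9]). It also uses signatures like those in the DPs of [4, 6]. The lower bound hides the solution in nested intervals, as is standard in the oracle complexity of convex optimization [13]. The difficulty is to realize those intervals by an actual source, without letting a call elsewhere in $[0,1]$ expose them.

Section 2 gives the definitions and the oracle model. Section 3 computes both envelopes exactly for a class of sources and gives a slow example for the iteration. Section 4 proves the lower bound and Section 5 the upper bound. Section 6 lists open questions.

## 2 Preliminaries and Previous Work on Binary AIFV-2 Codes

The source has symbols $1,\dots,n$ with probabilities $p_1\ge\dots\ge p_n>0$, all multiples of $2^{-b}$. Except in Lemma 2 we assume $n\ge4$. Write
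$$R_i=\sum_{j>i}p_j,\qquad\text{so that } R_0=1 \text{ and } R_n=0 .$$

Nodes are identified with binary words. A *type-0 tree* gives each symbol $i$ a distinct, possibly empty, codeword $w_i$ and labels it a *leaf* or a *master*, subject to two rules:

- No codeword properly extends the codeword of a leaf.
- A codeword that properly extends the codeword $w$ of a master begins with $w00$.

In a *type-1 tree*, every codeword must in addition begin with $1$ or $01$. Unused nodes are allowed. Set $d_i=|w_i|$, and let $m_i$ be $1$ for a master and $0$ for a leaf. Then define
$$L(T)=\sum_i p_id_i,\qquad q_1(T)=\sum_i p_im_i,\qquad q_0(T)=1-q_1(T).$$

A binary AIFV-2 code is a pair $T_0,T_1$ of trees of types 0 and 1. The encoder uses $T_0$ at the start and after a leaf, and $T_1$ after a master. The average codeword length is $\pi_0L(T_0)+\pi_1L(T_1)$, where
$$\pi_1=1-\pi_0=\frac{q_1(T_0)}{q_1(T_0)+q_0(T_1)},$$
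and $\pi_1=0$ if $q_1(T_0)=0$. A code is *optimal* if it minimizes this length.

For $x\ge0$, the *$x$-cost* of a tree is $L(T)+xq_1(T)=\sum_ip_i(d_i+xm_i)$. Let $\Phi_s(x)$ be the least $x$-cost of a type-$s$ tree, and call a tree attaining it *$x$-optimal*. The lines of [5] and their lower envelopes are
$$f_{T_0}(x)=L(T_0)+xq_1(T_0),\qquad g_{T_1}(x)=L(T_1)-xq_0(T_1),$$
$$E_0(x)=\Phi_0(x),\qquad E_1(x)=\Phi_1(x)-x .$$
Both envelopes are concave and piecewise linear. $E_0$ is nondecreasing and $E_1$ is nonincreasing.

**Lemma 1** ([2, 5])**.** *The equation $E_0(x)=E_1(x)$ has a unique solution $x^*$, and $x^*\in(0,1]$. A pair of $x^*$-optimal trees is an optimal code.*

The average length of any code equals $\pi_0f_{T_0}(x^*)+\pi_1g_{T_1}(x^*)$. Conversely, then, every tree $T_s$ with $\pi_s>0$ in an optimal code is $x^*$-optimal.

> **Algorithm 1** The iterative algorithm of [2]
>
> 1. Set $x_0=2-\log_23$ and $k=0$.
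> 2. Find $x_k$-optimal trees $T_0$ and $T_1$.
> 3. Set $x_{k+1}=\dfrac{L(T_1)-L(T_0)}{q_1(T_0)+q_0(T_1)}$, the point at which $f_{T_0}$ and $g_{T_1}$ cross.
> 4. If $x_{k+1}=x_k$, return $T_0,T_1$. Otherwise increase $k$ and go to Line 2.

The algorithm stops exactly when $x_k=x^*$.

**Definition 1.** An *oracle call* at $x\in[0,1]$ returns $x$-optimal trees $T_0,T_1$ together with their values of $L$ and $q_1$. An *oracle algorithm* is given $n$ and $b$ and has no access to the probabilities except through such calls. It may use randomness and unlimited computation, and it must work whichever minimizers the oracle returns.

Both algorithms of [5] are oracle algorithms. A call can be answered with $O(n^3)$ arithmetic operations [6].

We will often rearrange trees. Call a node $v$ *open* if every codeword $w$ that is a proper prefix of $v$ belongs to a master and $v$ begins with $w00$. In a type-1 tree, $v$ must also begin with $1$ or $01$. The *subtree* at an open node is a possibly empty type-0 tree, and it may be replaced by any other. Its *weight* is its total probability.

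To *merge* $v$ into $v'$, where these are open nodes with neither a prefix of the other, hang their two subtrees from the two children of $v'$ and leave $v$ empty. If $|v'|\le|v|$, this raises the cost by at most the total weight of the two subtrees.

For $x>0$, every master in an $x$-optimal tree has a codeword below it, so the tree has a leaf. Also, an open node carrying no symbol cannot have exactly one nonempty child, since that child could be moved up.

A tree is *sorted* if the pairs $(d_i,m_i)$ are lexicographically nondecreasing in $i$. Exchanging symbols shows that a sorted $x$-optimal tree exists for every $x\in[0,1]$. For $0<x<1$, every $x$-optimal tree becomes sorted after permuting symbols of equal probability.

## 3 The Lower Envelopes of Steep Sources

Call a source *steep* if $R_i\le\frac25R_{i-1}$ for all $i$. This implies $p_i>R_i$. Fix $x\in[0,1]$ and set
$$\Gamma_i=\max\{0,\,(1-x)p_i-R_i\}\qquad(1\le i<n).$$

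Define type-0 trees $C_i$ on the symbols $i,\dots,n$ as follows. $C_n$ is a single leaf. If $\Gamma_i=0$, the two children of the root of $C_i$ are the leaf $i$ and the tree $C_{i+1}$. If $\Gamma_i>0$, symbol $i$ is a master at the root and $C_{i+1}$ hangs at $00$. The $x$-cost $A_i$ of $C_i$ satisfies $A_n=0$ and
$$A_i=A_{i+1}+\min\{p_i+R_i,\ xp_i+2R_i\}=A_{i+1}+R_{i-1}-\Gamma_i. \tag{1}$$

Next let $u_1=1$, $u_2=01$ and $u_{i+2}=u_i00$, so that $|u_i|=i$. For $1\le k<n$, the type-1 tree $S_k$ has each symbol $i<k$ as a master at $u_i$, symbol $k$ as a leaf at $u_k$, and $C_{k+1}$ hanging at $u_{k+1}$. Its $x$-cost is
$$\sum_{i\le k}R_{i-1}+x(1-R_{k-1})+R_k+A_{k+1}=A_1+x+\Delta_k,$$
where
$$\Delta_k=R_k-xR_{k-1}+\sum_{i\le k}\Gamma_i .$$

**Lemma 2.** *For a steep source with $n\ge 2$ and any $x\in[0,1]$, the tree $C_1$ is $x$-optimal, and so is one of the trees $S_k$. Thus*
$$E_0(x)=A_1,\qquad E_1(x)-E_0(x)=\min_{1\le k<n}\Delta_k .$$

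*Proof.* We use induction on $n$, noting that deleting the first symbol and rescaling leaves a steep source. The case $n=2$ is immediate, so let $n\ge3$. Steepness gives $A_i\le\frac53R_{i-1}$, $p_1\ge\frac35$, $p_2\le R_1\le\frac25$ and $R_2\le\frac4{25}$.

*Type 0.* By (1), $A_1$ is at most each of
$$X=p_1+2p_2+2R_2+A_3,\qquad Y=x(p_1+p_2)+2R_1+2R_2+A_3 .$$
Take a sorted $x$-optimal tree. If symbol 1 is a master at depth 0 or a leaf at depth 1, then induction and (1) show that the cost is at least $A_1$. If $d_1\ge2$, the cost is at least $2>A_1$. So suppose symbol 1 is a master at depth 1. There are three cases.

- $d_2=1$. Then symbol 2 is a master, and the other symbols lie in two subtrees at depth 3. These could hang at depth 1 of a type-0 tree, so by induction they cost at least $2R_2+A_3$. The total exceeds $Y$ by at least $p_1+p_2-2R_1=1-R_2-2R_1>0$.

- $d_2=2$. The other symbols lie in at most three subtrees, at depths 2, 3 and 4. These could hang at depths 1, 2 and 3 of a type-0 tree. So the total is at least $Z=(1+x)p_1+2p_2+R_2+A_3$. If $x\ge\frac4{15}$, then $Z-X=xp_1-R_2\ge0$. Otherwise
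$$Z-Y=p_1-xp_2-3R_2\ge\tfrac35-\tfrac8{75}-\tfrac{12}{25}>0 .$$

- $d_2\ge3$. The total is at least $1+2R_1>1+A_2\ge A_1$.

*Type 1.* Take a sorted $x$-optimal tree. If symbol 1 is a leaf at depth 1, the cost is at least $p_1+2R_1+A_2$, which is the cost of $S_1$. If it is a master at depth 1, the other symbols lie in the subtrees at $01$ and $100$. This is a type-1 tree moved down one level, so by induction some $S_k$ with $k\ge2$ is at least as good.

If symbol 1 is a leaf at depth 2, the others lie in two subtrees at depth 2. The cost is then at least $2p_1+R_1+A_2$, which exceeds that of $S_1$. In every other case the cost is at least $2+x$. But $S_{n-1}$ has each symbol $i$ at depth $i$, and so costs at most $\frac53+x$. ∎

### 3.1 A Family of Steep Sources

Let $\gamma=\frac5{32}$, and let $\theta_0,\dots,\theta_{N-1}$ lie in $[\frac{25}{64},\frac{25}{64}+2^{-8}]$. Define a source with $n=2N+2$ symbols by
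$$R_{2j}=\gamma^j\ \ (0\le j\le N),\qquad R_{2j+1}=\theta_j\gamma^j\ \ (0\le j<N),\qquad R_{2N+1}=\tfrac14\gamma^N. \tag{2}$$
Symbols $2j+1$ and $2j+2$ form *block* $j$. They are the only symbols whose probabilities depend on $\theta_j$.

For $i\le n-2$, the ratio $\kappa_i=R_i/R_{i-1}$ is some $\theta_j$ or $\gamma/\theta_j$, so it lies in $[\frac{25}{64},\frac25]$. The source is therefore steep. Note that
$$\Gamma_i>0\iff\kappa_i<\frac{1-x}{2-x}. \tag{3}$$

First suppose $x\le\frac38$. For $k\le n-3$,
$$\Delta_{k+1}-\Delta_k=\max\{xp_k-p_{k+1},\ x(p_k-p_{k+1})-R_{k+1}\}.$$
Here $R_k\ge\frac{25}{39}p_k$, so $p_{k+1}\ge\frac5{13}p_k$ and $R_{k+1}>\frac14p_k$. Both terms are then negative, because $\frac38<\frac5{13}$ and $\frac38\cdot\frac8{13}<\frac14$. Hence
$$\Delta_1>\Delta_2>\dots>\Delta_{n-2}\qquad\text{for } x\le\tfrac38. \tag{4}$$

Now suppose $x\ge\frac38$. Then $\frac{1-x}{2-x}\le\frac5{13}<\frac{25}{64}$, so $\Gamma_i=0$ for $i\le n-2$, and
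$$\Delta_{2j+1}=\gamma^j(\theta_j-x),\qquad\Delta_{2j+2}=\gamma^j(\gamma-x\theta_j)\qquad(0\le j<N). \tag{5}$$
On $[\frac38,\frac23]$ we also have $\Delta_{n-1}=\gamma^N(3-7x)/4$, and $E_0$ is linear with slope $p_{n-1}$. Since $\theta_i\theta_j<\gamma$ and $\theta_j<\frac37$, the functions $\Delta_{2i+2}$ and $\Delta_{n-1}$ are positive at every $\theta_j$. Therefore
$$x^*=\min_j\theta_j .$$

**Example 1.** Take $\theta_j=\frac{25}{64}+2^{-9-j}$, so that $b\le3n$. Then Algorithm 1 takes exactly $n/2$ steps, however it breaks ties.

To see this, suppose a single $\Delta_k$ is smallest at an iterate in $(\frac38,\frac23)$. Then both envelopes are differentiable there, and the next iterate is the root of that $\Delta_k$. At $x_0=0.415\ldots$ we have $\Delta_1<-0.02$, while all other $\Delta_k$ exceed $-0.01$. So $x_1=\theta_0$.

At $x=\theta_{j-1}$, the only negative values are $\Delta_{2i+1}=-\gamma^i(2^{-8-j}-2^{-9-i})$ for $i\ge j$. Since $\gamma<\frac12$, the smallest has $i=j$. The iterates are thus $x_0,\theta_0,\theta_1,\dots,\theta_{N-1}=x^*$.

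## 4 An $\Omega(\min\{n,b\})$ Lower Bound for Oracle Algorithms

We now choose the $\theta_j$ at random. Let $K\ge1$, $N=3K+1$ and $\eta=2^{-13}$. For $1\le t\le K$, *layer* $t$ consists of blocks $t-1$ and $N-t$. For $0\le t\le K$, the blocks left after removing the first $t$ layers are
$$J_t=\{t,\dots,N-t-1\}.$$

Choose *digits* $\sigma_1,\dots,\sigma_K\in\{1,\dots,8\}$ and a block $\tau\in\{K+1,\dots,2K\}$, independently and uniformly. Set $z_0=\frac{25}{64}+2^{-9}$ and $z_t=z_{t-1}-\sigma_t\eta^t$. In layer $t$ put
$$\theta_{N-t}=z_{t-1},\qquad\theta_{t-1}=z_{t-1}+\sigma_t\eta^t\sum_{j\in J_t}\gamma^{\,j-t+1}.$$
In $J_K=\{K,\dots,2K\}$ put
$$\theta_\tau=z_K-\eta^{K+1},\qquad\theta_K=z_K+\gamma^{\tau-K}\eta^{K+1},$$
and $\theta_j=z_K$ for the other $j$.

The values in layer $t$ depend only on $\sigma_1,\dots,\sigma_t$. Moreover, for $0\le t\le K$,
$$\sum_{j\in J_t}\gamma^j(\theta_j-z_t)=0,\qquad\text{and}\qquad|\theta_j-z_t|\le16\eta^{t+1}\ \text{ for all }j\in J_t. \tag{6}$$
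The identity holds for $t=K$, and $\theta_{t-1}$ is chosen exactly so that it passes from $t$ to $t-1$. The inequality follows from $z_t-8\sum_{s>t}\eta^s\le\theta_j\le z_t+8\eta^{t+1}$.

With $t=0$, (6) shows that the $\theta_j$ lie in the range required in Section 3.1. The source (2) has $n=6K+4$ symbols, and $b=13(K+1)+5N=28K+18$ bits suffice.

The oracle answers a call at $x$ with $C_1$ and $S_k$, where $k$ is the largest minimizer of $\Delta_k$. This is valid by Lemma 2. Define the *probes* of $x$ to be
$$x,\qquad\frac\gamma x,\qquad\frac{1-x}{2-x},\qquad\frac{\gamma(2-x)}{1-x},$$
omitting any that is undefined. Let $I_t=[z_t-32\eta^{t+1},\,z_t+32\eta^{t+1}]$.

**Lemma 3.** *Let $1\le t<K$. If no probe of $x$ lies in $I_t$, then the oracle's answer at $x$ is determined by $\sigma_1,\dots,\sigma_{t+1}$.*

*Proof.* These digits determine $\theta_j$ for all $j\notin J_{t+1}$. Call the blocks in $J_{t+1}$ *hidden*.

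By (3), the labels that the trees $C_i$ give to block $j$ are decided by comparing $\theta_j$ with the last two probes. For $j\in J_t$ we have $\theta_j\in I_t$, so each comparison comes out as it would for $z_t$. The $C_i$ are therefore determined, and they label all hidden blocks alike.

Next we show that $k$ is determined and is not in a hidden block. If $x\le\frac38$, then $k\in\{n-2,n-1\}$ by (4), and $\Delta_{n-1}-\Delta_{n-2}$ involves only $\theta_{N-1}=z_0$.

Suppose $x>\frac38$, and let $y$ be $x$ or $\gamma/x$. By (6), the numbers $\theta_j-y$ for $j\in J_t$ have the same sign and are within a factor 3 of one another. Since $3\gamma<1$, the sequence $\gamma^j(\theta_j-y)$ is strictly monotone on $J_t$. By (5), the same holds for $\Delta_{2j+1}$ and $\Delta_{2j+2}$. Their minima over $J_t$ are thus attained only in layer $t+1$. All the values $\Delta_k$ outside the hidden blocks are known, so $k$ is determined.

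It remains to consider the numbers $L$ and $q_1$. For a fixed tree, they are affine in the $\theta_j$. The coefficients of $\theta_j$ are $\gamma^j(d_{2j+2}-d_{2j+1})$ and $\gamma^j(m_{2j+2}-m_{2j+1})$, respectively. The hidden blocks are consecutive, so they all lie on one side of $k$. In each returned tree, the two differences are therefore the same for all hidden blocks. So the hidden values enter only through $\sum_{j\in J_{t+1}}\gamma^j\theta_j$, which by (6) is determined by $z_{t+1}$. ∎

**Theorem 4.** *On the random source above, with $n=6K+4$ and $b=28K+18$, an oracle algorithm making at most $K/8$ calls outputs an optimal code with probability at most $1/K+e^{-K/8}$.*

*Consequently, an oracle algorithm that succeeds with probability at least $1/2$ on every source with at most $n$ symbols and $b$-bit probabilities needs $\Omega(\min\{n,b\})$ calls in the worst case.*

*Proof.* We first show that an optimal code determines $\tau$. The unique smallest $\theta_j$ is $\theta_\tau=x^*$, so both envelopes are differentiable at $x^*$. Reading off their slopes, all $x^*$-optimal trees satisfy
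$$q_1(T_0)=p_{n-1},\qquad q_0(T_1)=R_{2\tau}-p_{n-1}.$$
An optimal code cannot have $\pi_1=0$, since its $T_0$ would be $x^*$-optimal with $q_1(T_0)=0$. So its $T_1$ is $x^*$-optimal, and $R_{2\tau+1}<q_0(T_1)<p_{2\tau}$. The most probable leaf of $T_1$ is therefore symbol $2\tau+1$.

Now fix the algorithm's random choices and reveal the digits as it runs. On a call at $x$, reveal new digits in order until reaching a $t$ for which $I_t$ contains no probe of $x$. Then reveal $\sigma_{t+1}$ as well. By Lemma 3, the revealed digits determine the answer, and hence the next call. Say that the process *overflows* if it needs a digit beyond $\sigma_K$.

Call $\sigma_t$ a *hit* if it is revealed during the search and $I_t$ contains a probe. Given the earlier digits, the eight possible intervals $I_t$ are disjoint, because $64\eta<1$. There are at most four probes. So each digit is a hit with conditional probability at most $1/2$.

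Each call reveals at most two digits that are not hits. An overflow therefore requires at least $3K/4$ hits. By Hoeffding's inequality, this has probability at most $e^{-K/8}$. Without an overflow, the output depends only on the digits, so it is optimal for at most one of the $K$ values of $\tau$.

For the last statement, take the largest $K$ with $6K+4\le n$ and $28K+18\le b$. ∎

## 5 An $O(\min\{n,b\})$ Upper Bound for the Iterative Algorithm

Throughout this section, Algorithm 1 starts from any $x_0>0$ and breaks ties arbitrarily.

### 5.1 Three Properties of Optimal Trees

Set $\delta=\max\{2^{-b},3^{-n}\}$, so that $\log(1/\delta)=O(\min\{n,b\})$.

**Lemma 5.** *Let $x>0$, and let $T_0,T_1$ be $x$-optimal.*

*(a) $L(T_1)>L(T_0)$. If $x>1$, neither tree has a master.*

*(b) $q_1(T_0)+q_0(T_1)\ge\delta$.*

*(c) $x^*\ge\frac15$.*

*Proof.* (a) Associate with a leaf $w$ the infinite words beginning with $w$, and with a master $w$ those beginning with $w1$ or $w01$. These sets are disjoint, and in $T_1$ their total measure is at most $\frac34$. As $T_1$ has a leaf, it follows that $\sum_i2^{-d_i}<1$. So $L(T_1)$ exceeds the Huffman cost, which is at least $\Phi_0(x)\ge L(T_0)$. For $x>1$, replacing a master $w$ by the leaf $w1$ lowers the cost.

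(b) The bound $2^{-b}$ holds because $T_1$ has a leaf. Let $h$ be the first index with $R_h<p_h/2$. Then $R_i\ge R_{i-1}/3$ for $i<h$, so $p_h\ge3^{-n}$. Call symbols $1,\dots,h$ *heavy* and the others *light*.

If (b) fails, every heavy symbol is a leaf in $T_0$ and a master in $T_1$. In particular $h<n$.

Suppose $x\le\frac12$. In $T_0$ no light symbol lies above a heavy one, since exchanging them would lower the cost. Let $i$ be a deepest heavy leaf. The subtree at its sibling is either a heavy leaf or contains no heavy symbol.

In the first case, follow the path to a light symbol, and let $v$ be the first node with no heavy symbol at or below it. Then $v$ is open and $|v|\le d_i$. Exchanging the subtrees at $v$ and at the sibling does not raise the cost. So in both cases we may assume that the sibling's subtree has weight at most $R_h$.

Now make $i$ a master at its parent, with that subtree below it. The cost changes by at most $R_h-(1-x)p_i<0$, a contradiction.

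Suppose $x>\frac12$. Let $i$ be a deepest heavy symbol in $T_1$, and consider the branch, $1$ or $01$, that does not contain it. If this branch has no heavy symbol, let $v$ be its root. Otherwise let $v=w_{i'}00$, where $i'$ is its deepest heavy symbol. In both cases $|v|\le d_i+2$. Merge $w_i00$ into $v$ and make $i$ a leaf. Only light symbols move, so the cost changes by at most $R_h-xp_i<0$, a contradiction.

(c) Suppose $x=x^*<\frac15$, and recall that $x^*=\Phi_1(x^*)-\Phi_0(x^*)$. Let $T_1$ have subtrees $A$ at $1$ and $B$ at $01$, with weights $1-\beta$ and $\beta$. Moving $B$ up gives a type-0 tree and saves $\beta$. Hence $\beta<\frac15$.

Instead, move $A$ to the root, which saves $1-\beta$, and reinsert $B$ as follows.

- If the root of $A$ has no symbol, merge $B$ into its lighter child. The net saving is at least $(1-\beta)/2$.
- If it is a leaf, make it a master and put $B$ at $00$. The net saving is $(1-x)(1-\beta)$.
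- If it is a master of probability $p$, then $p\ge(1-\beta)/2$. Otherwise it would be cheaper to make this symbol a leaf, with the subtree below it as its sibling. Merge $B$ into $00$. The net saving is $p-\beta\ge(1-3\beta)/2$.

Each saving exceeds $\frac15$, a contradiction. ∎

By (a) and (b), all iterates are well defined and positive.

### 5.2 An $O(b)$ Bound

Consider an iterate $x\ne x^*$, with chosen trees $T_0,T_1$, and let $t=|x-x^*|$. One envelope is lower at $x$: it is $E_0$ if $x<x^*$ and $E_1$ otherwise.

Let $a$ be the absolute slope of the chosen line of that envelope, and $c$ the absolute slope of the other chosen line. Let $\bar a$ and $\bar c$ be the absolute slopes of the corresponding chords between $x$ and $x^*$. Set $D=a+c$.

Concavity gives $a\ge\bar a$ and $c\le\bar c$. As $x$ approaches $x^*$ from one side, $a$ and $\bar a$ do not increase, while $c$ and $\bar c$ do not decrease. Lemma 5(b) gives $D\ge\delta$ and, by averaging over the interval, $\bar a+\bar c\ge\delta$.

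Our potential is the *regret*
$$r=\bigl(f_{T_0}(x^*)-E_0(x^*)\bigr)+\bigl(g_{T_1}(x^*)-E_1(x^*)\bigr)=\bigl((a-\bar a)+(\bar c-c)\bigr)t .$$
The gap between the envelopes at $x$ is $(\bar a+\bar c)t$, and the algorithm moves by $(\bar a+\bar c)t/D$ in the direction of $x^*$. The signed distance that remains is
$$t'=\bigl((a-\bar a)-(\bar c-c)\bigr)t/D. \tag{7}$$
It is negative if the step crosses $x^*$. In all cases $t'<t$ and $|t'|\le r/D$.

Fix one side of $x^*$. From now on, subscripts $j=1,2,\dots$ number the iterates on that side in order of occurrence. Everything below applies to either side.

**Lemma 6.** *We have $t_{j+1}<t_j$. If the algorithm visits the other side between $j$ and $j+1$, then $c_jt_j<c_{j+1}(t_j-t_{j+1})$.*

*Proof.* Only the case of a visit needs proof. By (7), the visit starts at distance at most $(\bar c_j-c_j)t_j/D_j$, and the distance decreases while it lasts. Mark its last iterate with hats. By concavity, $\hat a\ge\max\{\bar c_j,\bar c_{j+1}\}$ and $\hat{\bar c}\le a_j$. Applying (7) to the step back gives
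$$\max\{\bar c_j,\bar c_{j+1}\}\,t_{j+1}\le(\hat{\bar c}-\hat c)\,\hat t\le\frac{a_j-\hat c}{a_j+c_j}(\bar c_j-c_j)t_j<(\bar c_j-c_j)t_j .$$
The last inequality is strict because one of $c_j,\hat c$ has the form $q_0(T_1)>0$. It follows that $t_{j+1}<t_j$, and then that
$$c_jt_j<\bar c_jt_j-\bar c_{j+1}t_{j+1}\le c_{j+1}(t_j-t_{j+1}).\qquad∎$$

The iterates other than $x^*$ are thus distinct. There are finitely many supporting lines to choose from, so the run is finite.

Set $v_j=(a_j-a_{j+1})+(c_{j+1}-c_j)$. Between iterates $j$ and $j+1$, the slope of each envelope lies between its two chosen slopes. This gives
$$0\le v_jt_{j+1}\le r_j-r_{j+1}\le v_jt_j. \tag{8}$$

Let $\epsilon=\frac1{100}$. Call iterate $j$ *calm* if the following hold:

- Iterate $j+1$ exists and $c_{j+1}\le2c_j$.
- From $j$ to $j+1$, each of $a+\delta$, $\bar a+\delta$, $c+\delta$ and $\bar c+\delta$ changes by at most $\epsilon$ times its value at $j$.

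**Lemma 7.** *All but $O(\min\{n,b\})$ iterates are calm. If $j$ is calm, then $t_{j+1}\le t_j/2$ and $r_j\le D_jt_j/10$.*

*Proof.* The four quantities are monotone and lie in $[\delta,2]$, so each makes $O(\log(1/\delta))$ large changes.

Consider the values $c_{j+1}$ with $c_{j+1}>2c_j$. They are positive sums of probabilities, each more than twice the previous one, so there are at most $b+1$ of them. Each also exceeds the total of all earlier ones, and so must involve a new symbol. Hence there are at most $n$ of them. This proves the first claim.

Let $j$ be calm. If the other side is visited between $j$ and $j+1$, then Lemma 6 and $c_{j+1}\le2c_j$ give $t_{j+1}<t_j/2$.

Otherwise, the gap at $j$ is $(\bar a_j+\bar c_j)t_j=D_j(t_j-t_{j+1})$, and it closes at rate at least $a_{j+1}+c_j$ along the step. So
$$(\bar a_{j+1}+\bar c_{j+1})t_{j+1}\le(a_j-a_{j+1})(t_j-t_{j+1})\le2\epsilon(\bar a_j+\bar c_j)t_j .$$
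Since $\bar a_{j+1}+\bar c_{j+1}\ge(1-2\epsilon)(\bar a_j+\bar c_j)$, we again get $t_{j+1}\le t_j/2$.

At least half of the interval from iterate $j$ to $x^*$ therefore lies between $j$ and $j+1$. Consequently
$$\bar a_j\ge\tfrac12(a_{j+1}+\bar a_{j+1}),\qquad \bar c_j\le\tfrac12(c_{j+1}+\bar c_{j+1}).$$
These give
$$a_j-\bar a_j\le(a_j-a_{j+1})+(\bar a_j-\bar a_{j+1})\le4\epsilon D_j,$$
$$\bar c_j-c_j\le(c_{j+1}-c_j)+(\bar c_{j+1}-\bar c_j)\le4\epsilon D_j+\epsilon(\bar c_j-c_j).$$
Hence $r_j\le9\epsilon D_jt_j$. ∎

Call $j$ *good* if it lies in $[\frac1{10},1)$ and every iterate of the run from $j$ to $j+2$ inclusive, on either side, is calm.

**Lemma 8.** *All but $O(\min\{n,b\})$ iterates are good. Moreover:*

*(a) If $j$ is good, then $0<t_{j+1}\le r_j/D_j$ and $r_{j+1}\le r_j/8$.*

*(b) For any $y>0$ and $M\ge1$, at most $10M$ good $j$ satisfy both $D_j\in[y,2y]$ and $r_{j+1}>r_j/M$.*

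*Proof.* Each iterate that is not calm spoils at most three indices on each side. By Lemma 5(c), an iterate below $\frac1{10}$ has $x^*/2<t<x^*$, so at most one such iterate is calm. By Lemma 5(a), all points above 1 have the same supporting lines, and hence the same successor. So at most one iterate exceeds 1, and at most one equals 1. This proves the first claim.

(a) By (7), the step from $j$ ends within distance $r_j/D_j$ of $x^*$. Any further steps before $j+1$ start at calm iterates, so by (7) and Lemma 7 they reduce the distance. Thus $t_{j+1}\le r_j/D_j$. Since $D_{j+1}\le(1+2\epsilon)D_j$, Lemma 7 gives $r_{j+1}\le D_{j+1}t_{j+1}/10\le r_j/8$.

(b) The same argument gives $r_{j+2}\le r_{j+1}/8$. By (8),
$$r_{j+1}\le2v_{j+1}t_{j+1}\le2v_{j+1}r_j/D_j .$$
Each $j$ being counted thus has $v_{j+1}>y/(2M)$. It also has $a_{j+1}\le2y$ and $c_{j+2}\le3y$. As $a$ and $c$ are monotone, these $v_{j+1}$ sum to at most $5y$. ∎

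**Corollary 9.** *Algorithm 1 stops after $O(b)$ steps.*

*Proof.* The number $x^*$ is a fraction with denominator at most $2^{b+1}$. So a positive regret is at least $2^{-2b-1}$. A good iterate has $0<r_j\le1$. By (8) and Lemma 8(a), each side has $O(b)$ good iterates. ∎

### 5.3 Splitting the Regret

To get a bound linear in $n$, we split the regret into nonnegative pieces, one for each group of consecutive symbols. The groups are cut at places where every optimal tree is narrow. Each piece then depends on few real numbers.

In this subsection, a *relevant* tree is a sorted tree that is $x$-optimal for some $x\in[\frac1{10},1)$. Fix such a tree and let $1\le i<n$.

A node is *free at stage $i$* if it is open in the tree formed by symbols $1,\dots,i$ and is not a prefix of any of $w_1,\dots,w_i$. For $j>i$, the word $w_j$ is free. The *slot* of $j$ is the shortest free prefix of $w_j$ of depth at least $d_i$.

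The following facts are immediate from the definition.

- Slots have depth $d_i$, $d_i+1$ or $d_i+2$.
- They are open, and none is a proper prefix of another.
- Their subtrees contain exactly the symbols $i+1,\dots,n$.
- Every slot of a later stage lies at or below a slot of stage $i$.

The *signature* $\mathrm{sig}_i=(k_0,k_1,k_2)$ counts the slots at the three depths. At stage $n$ there are no slots. At stage 0 we set $d_0=0$, and take as slots the root (type 0) or the nodes $1$ and $01$ (type 1).

Let $\omega_i=R_{i-1}/p_i$.

**Lemma 10.** *For $i\ge1$, a relevant tree has at most $20\omega_i$ slots at stage $i$.*

*Proof.* First consider slots of the form $w_l00$, where $l\le i$ is a master. Two of these at the same depth have total weight at least $xp_i$. Otherwise we could merge one into the other and turn its master into a leaf, lowering the cost.

Next set aside the nodes $1$ and $01$ of a type-1 tree. Any remaining slot has an open parent that carries no symbol. Its depth must be $d_i$, since otherwise the parent would be free and of depth at least $d_i$.

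Two such slots $v,v'$ have total weight at least $p_i$. Otherwise, merge $v$ into $v'$, and exchange the subtrees at $w_i$ and at the sibling of $v$. The subtree containing $i$ can now be moved up one level, saving at least $p_i$.

So in each of these four classes, all slots but at most one have weight at least $p_i/20$. The number of slots is at most $6+20R_i/p_i\le20\omega_i$. ∎

Define cuts $0=i_0<i_1<\dots<i_g=n$ by letting $i_l$ be the least $i>i_{l-1}$ with
$$\omega_i\le2(i-i_{l-1})^{1/6}.$$
Such an index exists because $\omega_n=1$. *Group* $l$ is $G_l=\{i_{l-1}+1,\dots,i_l\}$. Set
$$n_l=|G_l|,\qquad\nu_l=n_l+n_{l-1},\qquad W_l=R_{i_{l-1}},\qquad P_l=p_{i_l},$$
with $n_0=0$. Then $\sum_l\nu_l\le2n$. By Lemma 10, relevant trees have only $O(\sqrt{\nu_l})$ possible signatures at each of the stages $i_{l-1}$ and $i_l$.

**Lemma 11.** *We have $W_{l+1}\le\frac23W_l$ and $\log(W_l/P_l)=O(n_l^{5/6})$.*

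*Proof.* The weight of $G_l$ is at least $n_lP_l=n_lR_{i_l-1}/\omega_{i_l}\ge W_{l+1}/2$. This gives the first claim.

For $i=i_{l-1}+e$ with $1\le e<n_l$, we have $\omega_i>2e^{1/6}$. So $\ln(R_{i-1}/R_i)=-\ln(1-1/\omega_i)\le e^{-1/6}$. Summing over the integers $e$ and adding $\ln\omega_{i_l}\le\ln(2n_l^{1/6})$ gives the second claim. ∎

Let $\Psi_i(k_0,k_1,k_2)$ be the least $x^*$-cost of placing symbols $i+1,\dots,n$ in a forest of type-0 trees with $k_0$, $k_1$ and $k_2$ roots at depths 0, 1 and 2. For a relevant tree $T$, write $i=i_{l-1}$ and $i'=i_l$, and define
$$\rho_l(T)=\sum_{j\in G_l}p_j(d_j-d_i+x^*m_j)+(d_{i'}-d_i)R_{i'}+\Psi_{i'}(\mathrm{sig}_{i'})-\Psi_i(\mathrm{sig}_i). \tag{9}$$

**Lemma 12.** *Let $T$ be a relevant type-$s$ tree that is $x$-optimal.*

*(a) Each $\rho_l(T)$ is nonnegative, and $\sum_l\rho_l(T)=L(T)+x^*q_1(T)-\Phi_s(x^*)$.*

*(b) $\rho_l(T)\le|x-x^*|\,W_l$.*

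*(c) $\rho_l(T)$ is an integer combination, with coefficients of size $O(\nu_l)$, of $O(\nu_l)$ real numbers that do not depend on $T$.*

*(d) Over all relevant trees in which $G_l$ consists only of leaves, $\rho_l$ takes $O(\nu_l)$ values. The same holds with masters in place of leaves.*

*Proof.* (a) The first three terms of (9) are the cost of one way to fill the slots of stage $i$: place $G_l$ as $T$ does, and then continue optimally. So $\rho_l(T)\ge0$. The sum telescopes, with $\Psi_0(\mathrm{sig}_0)=\Phi_s(x^*)$ and $\Psi_n=0$.

(b) The sum $\sum_{l'\ge l}\rho_{l'}(T)$ is the difference in $x^*$-cost between two ways to fill the slots of stage $i$, namely that of $T$ and the best one. At $x$ this difference is at most 0, since $T$ is $x$-optimal. As a function of the penalty, its slope is at most $W_l$ in absolute value.

(c) The real numbers are $p_j$ and $x^*p_j$ for $j\in G_l$, the number $R_{i'}$, and the possible values of $\Psi_i$ and $\Psi_{i'}$. It remains to show that $d_{i'}-d_i=O(n_l)$.

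Follow the path to $w_{i'}$ from its slot at stage $i$. It passes at most $n_l$ masters, each accounting for two edges. Every other edge leaves an open node whose other child is nonempty. These side subtrees are disjoint, and each contains a symbol of $G_l$ or a slot of stage $i'$. So $d_{i'}-d_i\le2+3n_l+20\omega_{i'}=O(n_l)$.

(d) Let $T,T'$ be two such trees with equal signatures at stage $i$ and equal signatures at stage $i'$. Keep symbols $1,\dots,i$ as in $T$, and place $G_l$ in their slots as $T'$ does. Then fill the resulting slots with the subtrees that $T$ has at stage $i'$.

No label changes. So, for every penalty, this changes the cost of $T$ by $\rho_l(T')-\rho_l(T)$. The optimality of $T$ makes this difference nonnegative, and by symmetry it is zero. Thus $\rho_l$ depends only on the pair of signatures, and there are $O(\nu_l)$ pairs. ∎

### 5.4 An $O(n)$ Bound

We need the following version of Goemans' lemma, with ratio $M$ in place of 2.

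**Lemma 13.** *Let $M=\lceil\nu^{1/6}\rceil+1$. Suppose $y_1,\dots,y_k>0$ are integer combinations, with coefficients of size $O(\nu)$, of the same $O(\nu)$ real numbers. If $y_{j+1}\le y_j/M$ for all $j$, then $k=O(\nu)$.*

*Proof.* The $M^k$ sums $\sum_j\lambda_jy_j$ with $\lambda_j\in\{0,\dots,M-1\}$ are distinct, because $(M-1)\sum_{j'>j}y_{j'}<y_j$. Each is an integer combination with coefficients of size $O(kM\nu)$. So $k\log M=O(\nu\log(kM\nu))$. Since $\log\nu=O(\log M)$, this gives $k/\nu=O(\log(2+k/\nu))$. ∎

**Theorem 14.** *From any $x_0>0$, and with any choice of minimizers, Algorithm 1 stops after $O(\min\{n,b\})$ steps.*

*Proof.* By Corollary 9 and Lemma 8, it suffices to show that each side has $O(n)$ good iterates. The trees chosen at a good iterate may be taken to be sorted, and are then relevant. For good $j$, let $r_j^{l,s}$ be the value of $\rho_l$ on its type-$s$ tree. By Lemma 12(a),
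$$r_j=\sum_{l,s}r_j^{l,s}.$$

Let $\mu_j^{l,s}$ be the largest value of $r_{j'}^{l,s}$ over good $j'>j$, or 0 if there is no such $j'$. By (8), Lemma 8(a) and Lemma 12(b),
$$\sum_{l,s}\mu_j^{l,s}\le\sum_{\text{good }j'>j}r_{j'}\le2r_{j+1},\qquad\mu_j^{l,s}\le t_{j+1}W_l\le\frac{r_jW_l}{D_j}. \tag{10}$$

Set $M_l=\lceil\nu_l^{1/6}\rceil+1$. Say that group $l$ is

- *above* $j$ if $D_j<P_l$,
- *below* $j$ if $D_j>16M_l^2W_l$,
- *level with* $j$ otherwise.

*Discarding slow iterates.* Discard $j$ if $r_{j+1}>r_j/(4M_l)$ for some group $l$ level with it. By Lemma 11, the range $[P_l,16M_l^2W_l]$ is covered by $O(\nu_l^{5/6})$ intervals of the form $[y,2y]$. By Lemma 8(b), each interval accounts for $O(M_l)$ iterates. So group $l$ causes $O(\nu_l)$ discards, and there are $O(n)$ in total.

*Charging the others.* Let $j$ be a remaining good iterate. Set $\lambda_l=1$ if group $l$ is above $j$, and $\lambda_l=M_l$ otherwise. We claim that
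$$\sum_{l,s}\lambda_l\,\mu_j^{l,s}<r_j. \tag{11}$$

Every group above or level with $j$ has $\lambda_lr_{j+1}\le r_j/4$. By (10), these groups together contribute at most $r_j/2$.

A group below $j$ has $M_l<\frac14\sqrt{D_j/W_l}$ and $\sqrt{W_l/D_j}<\frac18$. By (10) and the geometric decay in Lemma 11, these groups contribute at most
$$2r_j\sum_{l\text{ below }j}\frac14\sqrt{\frac{W_l}{D_j}}\le\frac{r_j}{16\,(1-\sqrt{2/3})}<\frac{r_j}2 .$$
This proves (11). So some pair $(l,s)$ satisfies $r_j^{l,s}>\lambda_l\mu_j^{l,s}$. Charge $j$ to that pair.

*Counting the charges.* Fix $(l,s)$. First consider the charged $j$ for which group $l$ is above $j$. For these, $q_1(T_0)+q_0(T_1)<P_l$. So $G_l$ consists of leaves in $T_0$ and of masters in $T_1$. The values $r_j^{l,s}$ strictly decrease, so by Lemma 12(d) there are $O(\nu_l)$ such $j$.

For the other charged $j$, the values $r_j^{l,s}$ are positive and each is more than $M_l$ times the next. By Lemmas 12(c) and 13, there are again $O(\nu_l)$ of them. Summing over all $(l,s)$ gives $O(n)$. ∎

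An iterate larger than 1 can be handled by one oracle call at $x=1$, followed by replacing each master $w$ by the leaf $w1$. This preserves the $1$-cost, so it yields the best trees without masters. By Lemma 5(a), those are the trees required. Algorithm 1 is therefore an oracle algorithm that makes one call per step.

If it starts from, say, $x_0=\frac12$, every iterate is a ratio of $O(b+\log n)$-bit integers. Combining Theorems 4 and 14 with the DP of [6] gives the following.

**Corollary 15.** *For sources with at most $n$ symbols and $b$-bit probabilities, the worst-case number of calls that an oracle algorithm needs to construct an optimal binary AIFV-2 code is $\Theta(\min\{n,b\})$. This holds both for deterministic algorithms and for randomized ones that succeed with probability at least $1/2$. Algorithm 1 attains the bound, and it can be implemented in strongly polynomial time with $O(n^3\min\{n,b\})$ arithmetic operations.*

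## 6 Conclusion and Future Directions

The $O(b)$ oracle calls of [5] can be reduced to $O(\min\{n,b\})$, and no oracle algorithm does asymptotically better in the worst case. A faster construction must therefore make the calls cheaper, share work between them, or use the probabilities directly. The sources of Section 4 are no obstacle to the last approach, since Lemma 2 solves them once the probabilities are known.

Our results concern two trees only. For AIFV-$m$ codes the penalty is a point of $\mathbb R^{m-1}$ [7, 8], so the iterates no longer approach the solution monotonically from two sides. The analysis of Section 5.2 would have to be replaced. It would be interesting to know whether the iteration still takes $O(\min\{n,b\})$ steps for each fixed $m$, and how the necessary number of oracle calls grows with $m$.
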